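# Gaps in the support and ambiguity in one-dimensional phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compact support constraints make the continuous one-dimensional Fourier phase retrieval problem generically solvable. If $E\subset\mathbb R$ is compact of positive measure, then almost every $f\in L^2(E)$ is determined in $L^2(E)$ by $|\hat f|$, modulo trivial ambiguities, if and only if $E$ is not an interval up to a null set. The gap can be arbitrarily short, and its position need not be known. This proves a uniqueness claim made by Greenaway in 1977 and removes the separation condition of Crimmins and Fienup.

The proof uses the root covering to construct one discrete signal with no non-trivial ambiguity vanishing on a given interval. We then show that an approximate copy of this signal in a single frequency band forces uniqueness at all frequencies.

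## 1. Introduction

A signal is a compactly supported function $f\in L^2(\mathbb R)$. Its Fourier transform $\hat f(z)=\int f(t)e^{itz}\,dt$ is entire, and the phase retrieval problem is to find $f$ from the values of $|\hat f|$ on the real line. These values do not change if we translate $f$, multiply it by a unimodular constant, or replace it by $\dot f(t)=\overline{f(-t)}$. The signals obtained by combining these operations are the *trivial ambiguities* of $f$.

There are usually uncountably many others, because the non-real zeros of $\hat f$ can be *flipped* to their conjugates [Aku, Wal, Hof]. Flipping preserves the convex hull of the support, but it tends to fill in any gaps. This led Greenaway [Gre] to claim that a gap in the support almost always forces uniqueness. Crimmins and Fienup [CF81] pointed out that such a claim has to account for flips of infinitely many zeros at once.

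**Example 1.1.** Let $u(t)=t$ on $[0,1]$ and $u=0$ elsewhere, and put
$$f(t)=u(t)+2u(t-3/2),\qquad g(t)=2u(t)+u(t-3/2).$$
Both signals have support $[0,1]\cup[3/2,5/2]$, and they are not related by a trivial ambiguity. Nevertheless $|\hat f|=|\hat g|$ on $\mathbb R$. Passing from $f$ to $g$ flips all the zeros of $1+2e^{3iz/2}$.

Crimmins and Fienup [CF83] later proved that the solution is almost always unique when the support consists of intervals so far apart that their cross-correlations can be read off separately. For two intervals, the gap must be longer than each of them. To our knowledge, Greenaway's claim has remained open for shorter gaps. Recently Novikov and Xu [NX] gave further examples of non-uniqueness with disconnected support, and Xia and Xu [XX] proved generic uniqueness in the finite-dimensional family of indicator functions of $m$ intervals.

For vectors in $\mathbb C^{N+1}$ much more is known. Jaganathan, Oymak and Hassibi [JOH] proved generic uniqueness for vectors whose support is not an arithmetic progression, and Beinert and Plonka [BP] did so for vectors with an entry of known modulus. Edidin [Edi] introduced the root covering to study how ambiguities vary with the vector, and proposed that generic uniqueness under a constraint be deduced from a single vector with a unique solution. These arguments discard one lower-dimensional set for each of the $2^N$ possible flips. That is not enough when there is a continuum of flips.

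Our main result (Theorem 5.1) states that, for every compact set $E$ of positive measure and almost every $f\in L^2(E)$, **every signal with disconnected support and the same Fourier modulus as $f$ is a trivial ambiguity of $f$.** This holds for real and for complex signals. "Almost every" can be taken in the sense of measure (prevalence) or of Baire category. As a consequence (Corollary 5.2), the constraint $\operatorname{supp}f\subset E$ gives generic uniqueness exactly when $E$ is not an interval up to a null set. We also prove almost sure uniqueness for a Brownian path restricted to a finite union of two or more disjoint intervals (Theorem 5.3).

The proof is an infinite-dimensional form of Edidin's idea that one good signal should suffice. First we construct a discrete signal, which we call a *witness*, for which no non-trivial flip, periodic or not, vanishes on a prescribed interval (Theorem 3.1). Next we show that if $\hat f$ resembles the transform of the witness on one long frequency band, then a competing signal with a gap flips all or none of the corresponding zeros. An estimate for subharmonic functions shows that this choice propagates past the edges of the band, and so to the whole line (Theorem 4.1). Finally we show that almost every signal contains such a band. The results concern uniqueness only; we make no claim about stability or algorithms.

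### 1.1. Notation

We write $z=x+iy$ and $F^*(z)=\overline{F(\bar z)}$. If $F$ is the Fourier transform of a compactly supported distribution, then $\operatorname{spec}F$ is the support of that distribution. The equation $|G|=|F|$ always refers to the real line, and is equivalent to $GG^*=FF^*$. We put
$$\|F\|=\sup_{x\in\mathbb R}\frac{|F(x)|}{1+|x|}.$$

Throughout, $E$ is compact of positive measure. After removing a null set and making an affine change of variable, we assume that every open set meeting $E$ does so in positive measure, and that the convex hull of $E$ is $I=[-\pi,\pi]$. A *test interval* is a non-empty open interval $J\subset I$ with rational endpoints. Its length is denoted by $2\delta$. Positive constants $c,C$ may depend on $E$, $J$ and the witness chosen for $J$.

## 2. Background on entire functions and random signals

### 2.1. Functions with compact spectrum

If $\operatorname{spec}F\subset[a,b]$, the Phragmén–Lindelöf principle gives
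$$|F(z)|\le 2\|F\|(1+|z|)\,e^{\max(-ay,-by)}.\tag{1}$$
If $F$ is bounded on $\mathbb R$, the factor before the exponential can be replaced by $\sup_{\mathbb R}|F|$. By (1), a $\|\cdot\|$-bounded sequence with spectra in a fixed compact set has a locally uniformly convergent subsequence. The limit has spectrum in the same set.

If $|G|=|F|$, the convex hulls of $\operatorname{spec}F$ and $\operatorname{spec}G$ have the same length, by the theorem of supports [Hör, Theorem 4.3.3].

If $\operatorname{spec}F\subset I\smallsetminus J$, we can *cut* $F$ at $J$, writing $F=F^-+F^+$ with spectra to the left and to the right of $J$. Cutting is multiplication of the distribution by a smooth function $\chi$, and hence convolution of $F$ with a Schwartz function. Thus $\|F^\pm\|\le C\|F\|$.

### 2.2. Subharmonic functions

We use the following compactness theorem [Hör, Theorem 4.1.9]. Let $v_n$ be subharmonic and locally uniformly bounded above on a domain. Then either $v_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along such a subsequence $\Delta v_n\to\Delta v$ weakly, and $\limsup v_n(z_n)\le v(z)$ whenever $z_n\to z$.

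Recall that $\frac1{2\pi}\Delta\log|F|$ counts the zeros of $F$, and that $\frac1{2\pi}\Delta(\pi|y|)$ is Lebesgue measure on the real axis.

### 2.3. Prevalence and Brownian motion

A Borel subset $U$ of a separable Banach space is *prevalent* [HSY] if there is a random vector $h$ such that, for every $f_0$, we have $f_0+h\in U$ almost surely. In finite dimensions this means that $U$ has full Lebesgue measure. Prevalent sets are dense.

Let $B$ be a real Brownian motion on $I$ whose initial value is an independent standard Gaussian. Its Cameron–Martin space is $H^1(I)$, with $\|\psi\|_{H^1}^2=\psi(-\pi)^2+\int\psi'^2$. We need two standard facts [Bog, Chapter 2]. First, for real non-zero $\psi\in H^1$,
$$\operatorname{Var}\Big(\int_E\psi B\Big)^{1/2}\ \ge\ \frac{\int_E\psi^2}{\|\psi\|_{H^1}},\tag{2}$$
because the left side is the norm of the functional $\phi\mapsto\int_E\psi\phi$ on $H^1$. Second, the law of $B+\psi$ has a density $D_\psi$ with respect to the law of $B$, and
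$$\mathbb E\,D_\psi D_\phi=\exp\langle\psi,\phi\rangle_{H^1}.\tag{3}$$

## 3. A discrete witness

**Theorem 3.1** (Existence of a witness). *For every test interval $J$ there is a finite sum $P(z)=\sum c_ke^{it_kz}$, whose frequencies $t_k$ are Lebesgue density points of $E$, with the following properties.*

*(i) There are $N\in\mathbb N$ and $L>0$ with $1-\delta/\pi<N/L\le1$ such that $P(z+L)$ is a unimodular constant times $P(z)$. The zeros of $P$ are simple, lie in $y<0$, and can be listed as $(\beta_j)_{j\in\mathbb Z}$ with $\beta_{j+N}=\beta_j+L$.*

*(ii) Suppose that $\operatorname{spec}K\subset I\smallsetminus J$ and $|K|=|P|$. Then either $K$ has the same zeros as $P$ and $J\cap E=\emptyset$, or $K$ has the same zeros as $P^*$ and $(-J)\cap E=\emptyset$.*

Note that $K$ is not assumed to be the transform of a discrete signal. We treat periodic flips first, and then show that for a suitable $P$ there are no others to consider.

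### 3.1. Flips on the root covering

The following lemma is close to [JOH, Theorem II.1]. We prove it using the monodromy of the root covering of [Edi], whose points are polynomials together with an ordering of their roots.

**Lemma 3.2.** *Let $N\ge2$ and $\{0,1,N\}\subset A\subset\{0,\dots,N\}$. Let $V$ be the affine space of monic polynomials of degree $N$ with exponents in $A$. For $p=\prod(w-\alpha_j)$ in a dense open subset of $V$, and every proper non-empty $S\subset\{1,\dots,N\}$, all $N+1$ coefficients of*
$$p_S(w)=\prod_{j\notin S}(w-\alpha_j)\prod_{j\in S}(1-\overline{\alpha_j}\,w)$$
*are non-zero.*

*Proof.* The polynomial $w^N+w$ has simple critical points with distinct critical values. Hence the monodromy group of the roots of $w^N+w+b$ is transitive and generated by transpositions, so it is $S_N$. The root covering of $V$ therefore has monodromy $S_N$.

Take a ball in $V$ on which the roots are distinct holomorphic functions. The coefficients of $p_S$ are real analytic there, so it suffices to show that none vanishes identically. Suppose the coefficient of $w^k$ does. By polarization, the coefficient of $w^k$ in
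$$\prod_{j\notin S}\big(w-\alpha_j(p)\big)\prod_{j\in S}\big(1-\overline{\alpha_j(p')}\,w\big)$$
vanishes for all $p,p'$ in the ball. Put $m=|S|$. By continuing $p$ and $p'$ independently around loops, we may take the first product over any $N-m$ roots and the second over any $m$ roots.

Since $0<m<N$, Lagrange interpolation shows that these products span the polynomials of degree at most $N-m$ and at most $m$, respectively. So the coefficient of $w^k$ vanishes for every polynomial of degree at most $N$, which is absurd. ∎

### 3.2. Sequences with a gap

Let $J'$ be an open interval with closure in $(-\pi,\pi)$. A bounded sequence $(a_n)_{n\in\mathbb Z}$ *has the gap* $J'$ if the periodic distribution $\sum a_ne^{-int}$ vanishes on $J'$. This property is preserved by shifts and by bounded pointwise limits.

If $K$ is bounded on $\mathbb R$ and $\operatorname{spec}K\subset I\smallsetminus J'$, then $(K(n))$ has the gap $J'$. Indeed, $\sum K(n)e^{-int}$ is $2\pi$ times the periodization of the distribution whose transform is $K$.

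The next lemma is a form of a theorem of Szegő and Helson; see [BSW].

**Lemma 3.3.** *There is an even integer $M$ such that every sequence in $\{\pm1\}^{\mathbb Z}$ with the gap $J'$ has period $M$.*

*Proof.* These sequences form a compact shift-invariant set. If two of them agree for $n<0$, their difference gives a one-sided Fourier series which vanishes on an arc. After convolution with any sufficiently narrow smooth bump, this is a function in the disc algebra vanishing on an arc. Hence the difference is zero.

By compactness there is an $m$ such that any $m$ consecutive terms determine the next one. The blocks of length $m$ in a sequence then form a two-sided orbit of a self-map of a set with at most $2^m$ elements. Such an orbit is periodic, so we can take $M=(2^m)!$. ∎

**Proposition 3.4.** *Let $N$ be a multiple of $M$ with $2\pi/N<|J'|$, and let $A$ be as in Lemma 3.2. There is a polynomial $p$ with set of exponents exactly $A$ such that $Q(z)=e^{-i\pi z}p(e^{2\pi iz/N})$ has the following properties. Its zeros are simple and lie in $y<0$. Every $K$ with $\operatorname{spec}K\subset I\smallsetminus J'$ and $|K|=|Q|$ is a constant multiple of $Q$ or $Q^*$.*

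*Proof.* Call such a $K$ a *solution* for $Q$. If the zeros $\beta_n$ of $Q$ are simple and lie in $y<0$, then a solution vanishes at exactly one of $\beta_n,\overline{\beta_n}$ for each $n$. We record this by a sign $s_n=1$ or $s_n=-1$, respectively.

We will use the following observation twice. Suppose $\deg q=N$ and $q(0)\neq0$, and let $K$ be bounded on $\mathbb R$ with spectrum in $I$. If $K(z)/\big(e^{-i\pi z}q(e^{2\pi iz/N})\big)$ is entire, then it is constant. This follows from Liouville's theorem, since away from its zeros the denominator is at least $ce^{\pi|y|}$ in modulus.

*Step 1.* Let $Q_\varepsilon(z)=\sin\pi(z+i\varepsilon)$, with zeros $\beta_n=n-i\varepsilon$. We claim that for small $\varepsilon>0$ the signs of every solution have period $M$.

If not, then after integer translations there are $\varepsilon_j\to0$ and solutions $K_j$ for $Q_{\varepsilon_j}$ with $s^{(j)}_0\ne s^{(j)}_M$. Pass to a subsequence with $K_j\to K$ and $s^{(j)}\to s$. Then $KK^*=\sin^2\pi z$, so $K=\lambda\sin\pi z$ with $|\lambda|=1$, by the observation. Since $K_j$ vanishes at $n-is^{(j)}_n\varepsilon_j$,
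$$K_j(n)/\varepsilon_j\longrightarrow is_nK'(n)=i\pi\lambda(-1)^ns_n.$$
The sequences on the left have the gap $J'$. They are uniformly bounded, because $|K_j(n)|=\sinh\pi\varepsilon_j$. Thus $((-1)^ns_n)$ has the gap $J'$, and Lemma 3.3 gives $s_0=s_M$. This contradiction proves the claim. Fix such an $\varepsilon$.

*Step 2.* Up to a constant, $Q_\varepsilon$ corresponds to the polynomial $p_\varepsilon=w^N-e^{2\pi\varepsilon}\in V$. For $p\in V$ near $p_\varepsilon$, the zeros $\beta_n$ of $Q$ are near $n-i\varepsilon$ and satisfy $\beta_{n+N}=\beta_n+N$.

If $p$ is close enough to $p_\varepsilon$, the signs of every solution for $Q$ still have period $M$. Otherwise take $p_j\to p_\varepsilon$ and solutions with $s_n\ne s_{n+M}$ for some $n$. Translating by multiples of $N$ and passing to a subsequence, we may assume that $n$ is fixed. A limit of these solutions then contradicts Step 1.

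*Step 3.* Choose such a $p$ which satisfies Lemma 3.2 and has all its coefficients indexed by $A$ non-zero. The signs of a solution $K$ have period $N$. By the observation, $K$ is a constant multiple of $e^{-i\pi z}p_S(e^{2\pi iz/N})$ for some $S$. The interval $J'$ contains a point $-\pi+2\pi k/N$, so the $k$-th coefficient of $p_S$ vanishes. Hence $S$ is empty or consists of all the roots. ∎

### 3.3. Proof of Theorem 3.1

Let $J'$ be the middle half of $J$. For each sign such that $\pm J$ meets $E$, choose a density point $e_\pm$ of $E$ in $\pm J$. Choose $0<\eta<\delta/4$ so that these points are at distance more than $3\eta$ from the ends of their intervals. Choose density points $e_1<-\pi+\eta/2$ and $e_2>\pi-\eta/2$. Finally choose $0<r<\eta/2$ so that $E$ fills more than nine tenths of the $r$-neighborhood of each chosen point.

Let $N$ be a large multiple of $M$ and put $\Delta=(e_2-e_1)/N$. Let $A$ consist of $0,1,N$ and the indices $k$ for which $e_1+k\Delta$ is nearest to $e_\pm$, so that $|A|\le5$. For each $k\in A$, the set of $\xi\in[-r,r]$ such that $e_1+k\Delta+\xi$ is not a density point of $E$ has measure at most $r/5+\Delta$. When $5\Delta<r$, we can therefore choose $\xi$ so that $t_k=e_1+k\Delta+\xi$ is a density point for every $k\in A$.

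Take $p$ from Proposition 3.4 and put
$$P(z)=e^{it_0z}p(e^{i\Delta z}),\qquad L=2\pi/\Delta.$$
Since $t_0<-\pi+\eta$ and $t_N>\pi-\eta$, property (i) holds.

Let $K$ be as in (ii). The convex hull of its spectrum is $[t_0+a,t_N+a]\subset I$ for some $a$, and necessarily $|a|<\eta$. The increasing affine map $I\to[t_0,t_N]$ moves points by less than $\eta$. So the spectrum of $e^{-iaz}K$ misses the image of $J'$.

Proposition 3.4, transported by this affine map, shows that $K=\lambda e^{iaz}P$ or $K=\lambda e^{ia'z}P^*$. In the second case $|a'|<\eta$, again because $\operatorname{spec}K\subset I$. If we are in the first case and $J$ meets $E$, then $\operatorname{spec}K$ contains a point within $\eta+r+\Delta<3\eta$ of $e_+$. This point lies in $J$, which is impossible. The second case is the same, with $-e_-$ in place of $e_+$. ∎

## 4. Propagation of uniqueness

Fix a test interval $J$ and a witness $P$. A function $F$ with spectrum in $E$ can be cut at each of $J,-J$ which misses $E$. Conditions on $F^-$ below are imposed for each of these cuts, and are void if there is none.

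Since $E$ has positive measure near $\pm\pi$, we can fix a function $\theta=\theta(R)\to0$ such that, for large $R$,
$$\theta^5R\ge\sqrt R,\qquad \int_Ee^{\pm2Rt}\,dt\ge e^{2\pi R-\theta^5R/2}.\tag{4}$$

**Definition.** A zero $\beta$ of $F$ is *$R$-good* if $|\beta|\le R$, $|\operatorname{Im}\beta|\le\theta^4R$, and
$$|F'(\beta)|,\ |F^*(\beta)|,\ |F^-(\beta)|\ \ge\ e^{-\theta^2R}.$$
The function $F$ is *$R$-regular* if the following hold.

(a) $\|F\|\le e^{\theta^5R}$ and $|F(\pm iR)|\ge e^{\pi R-\theta^5R}$.

(b) Outside one vertical strip of width $2$, every zero with $|\beta|\le R$ and $|\operatorname{Im}\beta|\le\theta^4R$ is $R$-good.

We say that $F$ *contains the witness at scale $\ell$* if there are $T\in\mathbb R$ and $\kappa>0$ such that $F(T+\cdot)$ is $R$-regular for every integer $R\ge\ell$ and
$$\|\kappa F(T+\cdot)-P\|\le\ell^{-2}.\tag{5}$$

**Theorem 4.1** (Uniqueness from a witness). *Let $\operatorname{spec}F\subset E$. Suppose that $F$ contains the witness at arbitrarily large integer scales, and that $F$ and $F^-$ have no common non-real zero. If $\operatorname{spec}G\subset I\smallsetminus J$ and $|G|=|F|$, then $G=\lambda e^{iaz}F$ or $G=\lambda e^{iaz}F^*$, with $|\lambda|=1$ and $a\in\mathbb R$.*

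### 4.1. The distribution of good zeros

Let $R_n\to\infty$. We say that finite sets $Z_n\subset\mathbb C$ *have density $d$ at scale $R_n$* if
$$\frac1{R_n}\sum_{\beta\in Z_n}\phi(\beta/R_n)\longrightarrow d\int_{-1}^1\phi(x)\,dx$$
for every continuous $\phi$ with compact support in the open unit disc.

**Lemma 4.2.** *If $F_n$ is $R_n$-regular, then its $R_n$-good zeros have density $1$ at scale $R_n$.*

*Proof.* Put $u_n(z)=R_n^{-1}\log|F_n(R_nz)|$. By (1), (a) and Section 2.2, every subsequence has a limit $u$ with $u\le\pi|y|$ and $u(\pm i)=\pi$. The maximum principle gives $u=\pi|y|$. Hence the rescaled counting measures of all the zeros tend to Lebesgue measure on $\mathbb R$. In particular, a vertical strip of width $2$ contains only $o(R_n)$ zeros with $|\beta|\le R_n$.

It remains to count the zeros far from the axis. Drop the index $n$. The function $F(z)e^{i\pi z}/(z+i)$ is bounded by $Ce^{\theta^5R}$ in the upper half-plane, and its modulus at $iR$ is at least $e^{-\theta^5R}/(R+1)$. Dividing out Blaschke factors gives
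$$\sum\frac{\operatorname{Im}\beta}{2R}\le\sum\log\left|\frac{iR-\bar\beta}{iR-\beta}\right|\le C\theta^5R,$$
where the sums run over the zeros with $|\beta|\le R$ and $\operatorname{Im}\beta>0$. So at most $C\theta R=o(R)$ of them have $\operatorname{Im}\beta>\theta^4R$. The lower half-plane is treated in the same way. Good zeros are simple, so the lemma follows from (b). ∎

### 4.2. An estimate at the edge of a band

A function with more zeros on an interval than its type allows is exponentially small inside that interval. What we need is that it is also exponentially small at the endpoints.

**Lemma 4.3.** *Let $0\le\sigma<\pi d$. Let $H_n$ be entire functions which vanish on sets of density $d$ at scale $R_n$ and satisfy $\log|H_n(z)|\le\sigma|y|+o(R_n)$ uniformly for $|z|\le3R_n$. If $z_n/R_n\to x_0\in[-1,1]$, then*
$$\limsup R_n^{-1}\log|H_n(z_n)|<0.$$

*Proof.* Pass to a subsequence realizing the upper limit. By Section 2.2 we may assume that $R_n^{-1}\log|H_n(R_nz)|$ converges on $|z|<3$ to a subharmonic function $v\le\sigma|y|$. It suffices to prove that $v(x_0)<0$.

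The assumption on the zeros implies that $v-\pi d|y|$ is subharmonic in the unit disc. It is at most $-\gamma|y|$, where $\gamma=\pi d-\sigma>0$. Therefore
$$v\le\pi d|y|-\gamma\Pi\quad\text{in the unit disc},$$
where $\Pi$ is the Poisson integral of $|\sin t|$. This settles the case $|x_0|<1$.

By symmetry it remains to consider $x_0=1$. For small $s$, let $D$ be the disc with center $1-s/2$ and radius $s/4$. For $z\in D$ and $s\le t\le1$ we have $1-|z|^2\ge s/4$ and $|e^{it}-z|\le2t$. Hence
$$\Pi(z)\ge\frac1{2\pi}\int_s^1\frac{s/4}{4t^2}\cdot\frac t2\,dt=\frac{s\log(1/s)}{64\pi}.$$
The disc $D$ occupies one sixteenth of the disc $|z-1|<s$, on which $v\le\pi ds$. The sub-mean value inequality gives
$$v(1)\le\pi ds-\frac{\gamma\, s\log(1/s)}{1024\pi},$$
which is negative for small $s$. ∎

**Lemma 4.4.** *Suppose $J\cap E=\emptyset$. Let $F_n$ be $R_n$-regular, and let $\operatorname{spec}G_n\subset I\smallsetminus J$ and $|G_n|=|F_n|$. Suppose that $F_n$ and $G_n$ have sets of common zeros of density $d>1-\delta/\pi$ at scale $R_n$. Then, for large $n$, $G_n$ vanishes at every $R_n$-good zero of $F_n$.*

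*Proof.* Let $b$ be the midpoint of $J$. Dropping the index $n$, put
$$H=e^{-ibz}(F^-G^+-F^+G^-)=e^{-ibz}(F^-G-FG^-).\tag{6}$$
The first expression and (1) show that
$$|H(z)|\le C\|F\|^2(1+|z|)^2e^{(\pi-\delta)|y|}.\tag{7}$$
The second shows that $H$ vanishes at the common zeros of $F$ and $G$. Thus Lemma 4.3 applies with $\sigma=\pi-\delta$.

Suppose that for infinitely many $n$ there is an $R_n$-good zero $\beta$ with $G(\beta)\ne0$. Then $G^*(\beta)=0$, and differentiating $FF^*=GG^*$ gives $F'(\beta)F^*(\beta)=G(\beta)(G^*)'(\beta)$. Multiplying by $F^-(\beta)$ we obtain
$$F^-(\beta)F'(\beta)F^*(\beta)=e^{ib\beta}H(\beta)\,(G^*)'(\beta).$$
The left side has modulus at least $e^{-o(R_n)}$. Since $\operatorname{Im}\beta=o(R_n)$, (1) and Cauchy's estimate give $|e^{ib\beta}(G^*)'(\beta)|\le e^{o(R_n)}$. So $|H(\beta)|\ge e^{-o(R_n)}$. Along a subsequence $\beta/R_n$ tends to a point of $[-1,1]$, and this contradicts Lemma 4.3. ∎

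### 4.3. Proof of Theorem 4.1

Let $\ell_n\to\infty$, $T_n$ and $\kappa_n$ be as in the definition, and put $F_n=F(T_n+\cdot)$ and $G_n=G(T_n+\cdot)$.

*Step 1: the zeros in the band.* Choose disjoint closed discs $D_j$ of equal radius in $y<0$, centered at the zeros $\beta_j$ of $P$. By periodicity, $|P|$ is bounded below on the circles $\partial D_j$ and on the mirror images of the discs.

By (5), (1) and Rouché's theorem, for large $n$ and $|j|\le2\ell_n$ the function $F_n$ has exactly one zero $\beta_{n,j}$ in $D_j$, and $F_n^*$ has none. So exactly one of $G_n,G_n^*$ vanishes at $\beta_{n,j}$.

Let $m_n=O(\ell_n)$ be integers. By (5), the functions $\kappa_nG_n(m_nL+\cdot)$ are bounded in $\|\cdot\|$, and every subsequential limit $K$ satisfies $|K|=|P|$ and $\operatorname{spec}K\subset I\smallsetminus J$. By Theorem 3.1, one of $K,K^*$ has no zeros in $y<0$.

It follows that, for large $n$, the same one of $G_n,G_n^*$ vanishes at all the $\beta_{n,j}$. Indeed, suppose that for infinitely many $n$ the choice changes between $j_n$ and $j_n+1$. Taking $m_n=\lfloor j_n/N\rfloor$ gives a limit for which both $K$ and $K^*$ have a zero in $y<0$.

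Pass to a subsequence on which the choice does not depend on $n$, and apply Theorem 3.1(ii) to a limit with $m_n=0$. If the choice is $G_n$, then $J\cap E=\emptyset$. If it is $G_n^*$, then $(-J)\cap E=\emptyset$, and we replace $G,J$ by $G^*,-J$; the definition of regularity is unaffected. In either case we now have $J\cap E=\emptyset$, and $F_n,G_n$ have common zeros of density $N/L>1-\delta/\pi$ at scale $\ell_n$.

*Step 2: propagation.* We claim that for some $n$, the function $G_n$ vanishes at every $R$-good zero of $F_n$, for every integer $R\ge\ell_n$.

Otherwise let $R_n\ge\ell_n$ be the least integer for which this fails. Step 1 and Lemma 4.4 show that $R_n>\ell_n$ for large $n$. Then the $(R_n-1)$-good zeros of $F_n$ are zeros of $G_n$, and by Lemma 4.2 they have density $1$ at scale $R_n$. Now Lemma 4.4 contradicts the definition of $R_n$.

*Step 3: conclusion.* Fix such an $n$ and form $H$ from $F_n,G_n$ as in (6). By Lemma 4.2, $H$ has at least $(2-o(1))R$ zeros in $|z|\le R$ as $R\to\infty$. If $H\not\equiv0$, Jensen's formula shows that the mean of $\log|H|$ on $|z|=R$ is at least $(2-o(1))R$. By (7) this mean is at most $2(1-\delta/\pi)R+O(\log R)$. Hence $H\equiv0$, that is,
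$$F^-G=FG^-.$$

At a non-real zero of $F$ we have $F^-\ne0$, so $G$ vanishes there to at least the same order. At real points the orders of $F$ and $G$ agree, because $|F|=|G|$. Thus $U=G/F$ is entire, and it has no zeros since $UU^*=1$. Hadamard's theorem and $|U|=1$ give $U=\lambda e^{iaz}$. ∎

## 5. Phase retrieval for signals with a gap

Call $f\in L^2(E)$ *rigid* if every $g\in L^2(I)$ which satisfies $|\hat g|=|\hat f|$ and vanishes on some open subinterval of $I$ is a trivial ambiguity of $f$. By Section 2.1, any signal with the same Fourier modulus as $f$ can be translated into $I$. So if $f$ is rigid, any such signal with disconnected support is a trivial ambiguity of $f$.

**Theorem 5.1** (Almost every signal is rigid). *Let $\mathbb K=\mathbb R$ or $\mathbb C$. The rigid signals form a prevalent, dense $G_\delta$ subset of $L^2(E;\mathbb K)$.*

**Corollary 5.2** (Characterization of the supports which impose uniqueness). *Let $U$ be the set of signals in $L^2(E;\mathbb K)$ which are determined within that space by their Fourier modulus, modulo trivial ambiguities. If $E$ is not an interval, then $U$ contains a prevalent, dense $G_\delta$ set. If $E$ is an interval, then $U$ is not dense.*

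*Proof.* In the first case every element of $L^2(E)$ vanishes on a subinterval of $I$, so Theorem 5.1 applies.

The second case is classical. The transform of $e^t\mathbf 1_I$ has zeros $k+i$, for $k\in\mathbb Z\smallsetminus\{0\}$. For every nearby $f$, the function $\hat f$ has zeros $\beta_1,\beta_2$ near $1+i,2+i$, and it does not vanish at their conjugates. Flip $\beta_1$, and also $-\overline{\beta_1}$ if $\mathbb K=\mathbb R$. By the Paley–Wiener theorem this gives $g\in L^2(I;\mathbb K)$. Its transform vanishes at $\overline{\beta_1}$, unlike $\hat f$, and at $\beta_2$, unlike $\hat f^*$. So $g$ is a non-trivial ambiguity. ∎

**Theorem 5.3** (Brownian signals). *Let $E$ be a finite union of intervals, and let $f_0$ be a function of bounded variation supported in $E$. Let $B'$ be an independent copy of $B$. Then $f_0+\mathbf 1_EB$ and $f_0+\mathbf 1_E(B+iB')$ are almost surely rigid.*

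For the proofs, write $\mathcal Ff(z)=z\hat f(z)$. This is a constant multiple of the transform of the distribution $f'$, so its spectrum lies in the support of $f$. If $\mathcal Ff$ satisfies the hypotheses of Theorem 4.1 for each of the countably many test intervals, then $f$ is rigid, as we see by taking $G=\mathcal Fg$.

### 5.1. Regularity of random signals

We need a weak form of the Turán–Nazarov inequality [Naz].

**Lemma 5.4.** *Let $S\subset I$ have positive measure. Let $\lambda_1,\dots,\lambda_m\in\mathbb C$, $m\le4$, satisfy $|\operatorname{Re}\lambda_j|\le Y$ and have mutual distances at least $\rho\in(0,1]$. If $\psi(t)=\sum(a_j+b_jt)e^{\lambda_jt}$, then*
$$\|\psi\|_{L^2(S)}\ge c\rho^Ce^{-CY}\max_j(|a_j|,|b_j|),$$
*with constants depending only on $S$.*

*Proof.* Choose $r_0\in(0,1)$ with $|S\smallsetminus(S-r)|\le2^{-8}|S|$ for $0\le r\le7r_0$. Write $D_{\lambda,r}\psi(t)=\psi(t+r)-e^{\lambda r}\psi(t)$. Fix $j$, and for $k\neq j$ put $r_k=\min(r_0,1/(2|\lambda_j-\lambda_k|))$. Then $|e^{\lambda_jr_k}-e^{\lambda_kr_k}|\ge c\rho e^{-Y}$, and
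$$D_{\lambda_j,r_0}\prod_{k\ne j}D_{\lambda_k,r_k}^2\,\psi(t)=b_jr_0e^{\lambda_j(t+r_0)}\prod_{k\ne j}(e^{\lambda_jr_k}-e^{\lambda_kr_k})^2.$$
The left side is a combination of at most $2^7$ translates of $\psi$, with coefficients bounded by $e^{7Y}$. For $t$ in a subset of $S$ of measure at least $|S|/2$, all the translated points lie in $S$. Taking $L^2$ norms over this subset gives the required bound for $b_j$.

To bound $a_j$, omit the factor $D_{\lambda_j,r_0}$ and apply the same argument to $\psi-\sum b_kte^{\lambda_kt}$. ∎

**Proposition 5.5.** *Fix a test interval $J$. Let $f_0\in L^2(E;\mathbb C)$ and $F=\mathcal F(f_0+\mathbf 1_EB)$.*

*(i) There is an $R_0$, depending only on $E$ and $J$, such that for all $T\in\mathbb R$ and $R\ge R_0$,*
$$\mathbb P\big(\|F(T+\cdot)\|\le e^{\theta^5R}\text{ and }F(T+\cdot)\text{ is not }R\text{-regular}\big)\le R^{-2}.$$

*(ii) Almost surely $F$ and $F^-$ have no common non-real zero.*

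*Proof.* We first bound some densities. Let $|x|\ge1$ and $0<\rho\le\min(1,|y|)$. Let $\Phi(z)$ be one of $F^-(z)$, $F'(z)$, $F(\bar z)$. For a unit vector $(a,b)\in\mathbb C^2$, the variable $\operatorname{Re}(aF(z)+b\Phi(z))$ is a constant plus $\int_E\psi B$. Here $\psi$ is, respectively, the real part of
$$z(a+b\chi(t))e^{itz},\qquad(az+b+ibzt)e^{itz},\qquad aze^{itz}+b\bar ze^{it\bar z},$$
and $\chi$ is the cutoff from Section 2.1.

In each case $\|\psi\|_{H^1}\le C|z|^2e^{\pi|y|}$. The exponents which occur are among $\pm y\pm ix$. Apply Lemma 5.4 to $E$, or in the first case to its parts on the two sides of the cut. This gives $\int_E\psi^2\ge c|z|^2\rho^Ce^{-C|y|}$. By (2), the Gaussian vector $(F(z),\Phi(z))\in\mathbb R^4$ has density at most
$$C\rho^{-C}e^{C|y|}.\tag{8}$$
The same argument with $b=0$ shows that $F(x)\in\mathbb R^2$ has density at most $C$ for real $x$ with $|x|\ge1$. These bounds do not depend on $x$ or $f_0$.

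(i) Let $z=T\pm iR$. Apply (2) to the real and imaginary parts of $ze^{itz}$, and use (4). One of $\operatorname{Re}F(z)$, $\operatorname{Im}F(z)$ then has standard deviation at least $ce^{\pi R-\theta^5R/2}$. So the lower bound in (a) fails with probability at most $Ce^{-\theta^5R/2}$.

For (b) we use the exceptional strip $|x|<1$, in the coordinate of $F$, and consider
$$\Omega=\{|x-T|\le R,\ |x|\ge1,\ |y|\le\theta^4R\}.$$
Put $\rho=e^{-\theta^3R}$ and $\eta=e^{-\theta^2R}$. If $\|F(T+\cdot)\|\le e^{\theta^5R}$, then by (1) the function $F$ and the functions $\Phi$ are Lipschitz on $\Omega$ with constant $\Lambda=e^{C\theta^4R}$.

Fix a $\rho$-net of $\Omega\cap\mathbb R$ with at most $CR/\rho$ points. A zero of $F$ in $\Omega$ with $|y|\le\rho$ forces $|F|\le2\Lambda\rho$ at a point of the net. This has probability at most
$$CR\Lambda^2\rho\le e^{-\theta^3R+C\theta^4R}.$$

Next fix an $\eta$-net of $\Omega\cap\{|y|\ge\rho\}$ with at most $CR^2/\eta^2$ points. A zero in this region at which $|\Phi|<\eta$ forces $|F|,|\Phi|\le2\Lambda\eta$ at a point of the net. By (8), this has probability at most
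$$CR^2\Lambda^4\rho^{-C}e^{C\theta^4R}\eta^2\le e^{-2\theta^2R+C\theta^3R}.$$
Since $\theta\to0$ and $\theta^5R\ge\sqrt R$, these bounds add up to less than $R^{-2}$ for large $R$.

(ii) This is the argument of Bulinskaya's lemma. On a compact subset of $\{x\ne0\}$, the vector $(F,F^-)$ has a bounded density in $\mathbb R^4$, by Lemma 5.4 and (2). Restrict to the event that its Lipschitz constant is at most a given number. An $\eta$-net then bounds the probability of a common zero by $O(\eta^{-2}\eta^4)$, and we let $\eta\to0$.

On a compact segment of the imaginary axis not containing $0$, use the real parts of $F(z)/z$ and $F^-(z)/z$. They have a bounded joint density in $\mathbb R^2$, and the corresponding bound is $O(\eta^{-1}\eta^2)$. ∎

### 5.2. Inserting the witness

Let $P=\sum c_ke^{it_kz}$ be a witness and let $\ell$ be large. Fix a smooth bump $\omega\ge0$ supported in $[-1,1]$. Let $\varphi_k$ be $\mathbf 1_E(t)\,\omega(\ell^3(t-t_k))$, normalized to have integral $1$, and put $\varphi=\sum c_k\varphi_k$. Since the $t_k$ are density points,
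$$\|\varphi\|_{L^1}\le C,\qquad\|\varphi\|_{L^2}\le C\ell^{3/2},\qquad\|\hat\varphi-P\|\le C\ell^{-3}.$$
For $T\ge\ell^3$ define
$$u_T(t)=T^{-1}e^{-iTt}\varphi(t),\qquad h_T=u_T+\overline{u_T}\in L^2(E;\mathbb R).$$
Then $\mathcal Fu_T(T+x)=(1+x/T)\hat\varphi(x)$, so
$$\|\mathcal Fu_T(T+\cdot)-P\|\le C\ell^{-3}.\tag{9}$$
Also $\mathcal F\overline{u_T}(T+x)=(1+x/T)\overline{\hat\varphi(-2T-x)}$. For fixed $\ell$, the Riemann–Lebesgue lemma therefore gives
$$\|\mathcal F\overline{u_T}(T+\cdot)\|\to0\quad\text{as }T\to\infty.\tag{10}$$

The Sobolev inequality, applied to $\Psi(x)/(x+i)$, gives
$$\|\Psi\|^2\le C\int\frac{|\Psi(x)|^2+|\Psi'(x)|^2}{1+x^2}\,dx.\tag{11}$$

**Lemma 5.6.** *Let $u\in L^2(I)$ and $m\in\{0,1\}$, and let $T$ be uniformly distributed in $[\tau,2\tau]$, where $\tau\ge1$. Then*
$$\mathbb E\,\|\mathcal F(e^{imTt}u)(T+\cdot)\|^2\le C\tau\|u\|_{L^2}^2.$$

*Proof.* Put $W=|\hat u|^2+|\hat u'|^2$, so that $\int W\le C\|u\|_{L^2}^2$. By (11), the squared norm is at most
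$$C\int\Big(1+\frac{\tau^2}{1+x^2}\Big)W\big((m+1)T+x\big)\,dx.$$
The first term contributes $C\int W$. For the second, use $\mathbb E\,W((m+1)T+x)\le\tau^{-1}\int W$. ∎

### 5.3. Proof of Theorem 5.1

*The rigid signals form a $G_\delta$ set.* For a test interval $J$ and $k\in\mathbb N$, let $X_{J,k}$ be the set of $f$ for which some $g\in L^2(I\smallsetminus J)$ has $|\hat g|=|\hat f|$ and is at distance at least $1/k$ from every trivial ambiguity of $f$. The trivial ambiguities of $f$ form a closed set. So the union of the $X_{J,k}$ is the set of non-rigid signals.

Let $f_n\to f$ with $f_n\in X_{J,k}$, and let $g_n$ be corresponding signals. A subsequence of the $g_n$ has a weak limit $g\in L^2(I\smallsetminus J)$. Then $\hat g_n\to\hat g$ pointwise, so $|\hat g|=|\hat f|$. By Plancherel's theorem the norms converge, so the convergence is strong. Hence $f\in X_{J,k}$, and $X_{J,k}$ is closed.

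*Prevalence.* List the test intervals as $J_1,J_2,\dots$, each appearing infinitely often, with witnesses $P_1,P_2,\dots$. Use the same witness for each appearance of an interval. We will choose rapidly increasing integers $\ell_k$. Let $T_k$ be uniformly distributed in $[\ell_k^{10},2\ell_k^{10}]$, independently of each other and of $B$. Let $h^{(k)}$ be the function $h_T$ built from $P_k,\ell_k,T_k$, and set
$$h=\mathbf 1_EB+\sum_k\ell_k^8\,h^{(k)}.$$
The $k$-th term has $L^2$ norm at most $C_k\ell_k^{-1/2}$, which we make at most $2^{-k}$. Thus $h$ is a random element of $L^2(E;\mathbb R)$.

Fix $f_0\in L^2(E;\mathbb C)$, and let $f=f_0+h$ and $F=\mathcal Ff$. Fix $k$, and write $\ell=\ell_k$, $T=T_k$ and
$$f=\ell^8u_T+\ell^8\overline{u_T}+f_1.$$
Here $f_1$ is independent of $T$, and $\mathbb E\|f_1\|_{L^2}^2\le C(1+\|f_0\|_{L^2}^2)$. Apply (9) to the first term, and Lemma 5.6 with $m=1$ and $m=0$ to the other two. We get
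$$\mathbb E\,\|\ell^{-8}F(T+\cdot)-P_k\|^2\le C_k(1+\|f_0\|_{L^2}^2)\,\ell^{-6}.$$
So (5) holds with $\kappa=\ell^{-8}$, except with probability at most $C_k(1+\|f_0\|_{L^2}^2)\ell^{-2}$.

When (5) holds and $\ell$ is large, $\|F(T+\cdot)\|\le\ell^8(\|P_k\|+1)\le e^{\sqrt\ell}$. By (4) this is at most $e^{\theta^5R}$ for all $R\ge\ell$. Condition on all the $T_j$ and apply Proposition 5.5(i). The probability that (5) holds but regularity fails for some integer $R\ge\ell$ is at most $\sum_{R\ge\ell}R^{-2}\le2/\ell$.

The constants $C_k$ and the lower bounds required of $\ell_k$ do not depend on $f_0$. We can therefore choose the $\ell_k$ once and for all so that these probabilities are summable for every $f_0$. By the Borel–Cantelli lemma, almost surely $F$ contains the witness $P_k$ at scale $\ell_k$ for all large $k$.

Proposition 5.5(ii), again applied conditionally on the $T_j$, supplies the other hypothesis of Theorem 4.1. Hence $f_0+h$ is almost surely rigid. Since $h$ is real, this proves prevalence, and therefore density, for both choices of $\mathbb K$. ∎

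### 5.4. Proof of Theorem 5.3

Let $f$ be either of the two random signals. In the complex case we apply Proposition 5.5 conditionally on $B'$. Fix a test interval and its witness. By Proposition 5.5(ii), it suffices to show that $\mathcal Ff$ almost surely contains the witness at arbitrarily large scales.

The distribution $f'$ is the sum of a finite measure, finitely many Gaussian point masses, and white noise on $E$. So $\mathcal Ff(x)$ and its derivative have second moments bounded uniformly in $x\in\mathbb R$. By (11),
$$\mathbb E\,\|\mathcal Ff(T+\cdot)\|^2\le C\quad\text{for all }T.$$

Let $\mathcal A_\ell$ be the set of signals $g$ such that $\mathcal Fg$ contains the witness at scale $\ell$, with $\kappa=\ell^{-3}$ and some integer $T$. Fix a large $\ell$. The last inequality, (9), (10) and Proposition 5.5(i) give
$$\mathbb P(f+\ell^3h_T\in\mathcal A_\ell)\ge1-C/\ell\tag{12}$$
for all sufficiently large integers $T$.

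We remove the added term by the usual second moment argument for Gaussian mixtures. Density points of $E$ are now interior points, so $h_T$ is smooth and supported in $E$. As $T\to\infty$, the functions $\psi_T=\ell^3h_T$ are bounded in $H^1$ and tend weakly to $0$. Given $m$, we can therefore choose integers $T_1,\dots,T_m$ satisfying (12), with $|\langle\psi_{T_i},\psi_{T_j}\rangle_{H^1}|\le1/m$ for $i\ne j$. By (3),
$$\mathbb E\Big(\frac1m\sum_{j=1}^mD_{\psi_{T_j}}-1\Big)^2\le\frac{C_\ell}m.$$
Thus the average of the laws of the signals $f+\psi_{T_j}$ tends to the law of $f$ in total variation as $m\to\infty$. It follows from (12) that $\mathbb P(f\in\mathcal A_\ell)\ge1-C/\ell$. The Borel–Cantelli lemma along $\ell=2^k$ completes the proof. ∎
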